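# Smoothed oracle complexity of convex differentiable problems: the dimension enters additively

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a convex function with Lipschitz gradient over a compact convex set in $\mathbb R^n$, given gradient and projection oracles. In the worst case, each further digit of accuracy costs order $n$ calls. We show that this product of dimension and digits disappears once a Gaussian linear term of standard deviation $\sigma$ is added to the objective. With the Lipschitz constant and the radius normalized to one, a randomized method solves the perturbed problem to expected accuracy $\varepsilon$ with
$$O(\log(1/\varepsilon))+n^2\,\mathrm{polylog}\big(n,1/\sigma,\log(1/\varepsilon)\big)$$
expected calls. The bound is global and non-asymptotic, and it needs no second-order assumption. If $1/\sigma\ge3$ is polynomial in $n$ and $\log(1/\varepsilon)\ge n^3$, the count falls to $O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$, which is optimal. We do not know whether the term $n^2$ is optimal.

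*Keywords:* Cutting-plane method; Smoothed analysis; Oracle complexity; Lipschitz gradient

## 1. Introduction

### 1.1. Short review of the worst case

We are concerned with the problem
$$(\mathrm P):\qquad \min\{f(x):x\in X\}$$
under the following assumption.

**Assumption 1.** The set $X\subset\mathbb R^n$ is nonempty, closed, convex and contained in the ball of radius $R$ about the origin. The function $f:\mathbb R^n\to\mathbb R$ is convex and has an $L$-Lipschitz gradient.

A *call* consists of one orthogonal projection $P_X$ and one evaluation of $\nabla f$. Only calls are counted. For a target accuracy $\varepsilon$ we write
$$\lambda=\ln(LR^2/\varepsilon)\ge1,$$
and we think of $\lambda$ as the number of digits required.

The ellipsoid method needs $O(n^2\lambda)$ iterations, and the center of gravity method needs $O(n\lambda)$ [13]. Beck and Sabach [1] asked whether a Lipschitz gradient and a projection oracle can be used to improve the ellipsoid method. They obtained deep cuts from the gradient mapping and proved a bound of about $n(n+1)\lambda$ iterations.

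In the worst case, these two features cannot remove the product of dimension and digits. For $\lambda\ge4\ln(2n)$, every method needs order $n\lambda$ calls, even if it is randomized and also receives function values [16].

### 1.2. The perturbed problem

Following the smoothed analysis of Spielman and Teng [20], we ask whether this lower bound survives a small perturbation of the data. Consider
$$(\mathrm P_c):\qquad \min\{f(x)-\langle c,x\rangle:x\in X\},$$
and let $\operatorname{gap}(x)$ be the excess of its objective at $x\in X$ over its optimal value. Such linear terms are also added on purpose in private learning [12].

**Assumption 2.** After $f$ and $X$ are fixed, $c$ is drawn from $\mathcal N(0,\sigma^2I)$, where $0<\sigma\le LR$. The method is given $c$, $\sigma$, $L$ and $R$. We put $\kappa=LR/\sigma$.

**Main question:** does the dimension still multiply the number of digits in $(\mathrm P_c)$, and if not, how many calls does it take for its effect to end?

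Theorem 3.1 shows that the dimension enters additively. Under Assumptions 1 and 2, for every $q\ge4$, a randomized method attains $\mathbb E\operatorname{gap}\le\varepsilon$ with at most
$$\frac{\lambda}{\ln q}+O\big(n^2q\ln^7(n\kappa q\lambda)\big)\tag{1.1}$$
expected calls. The implied constant is absolute. No strong convexity or second derivative of $f$ is assumed, and $X$ need not have an interior or a regular boundary. Three choices of $q$ are of interest.

- With $q=4$, the first term is less than $\lambda$. The second is, up to logarithms, the cost of a single digit in the ellipsoid method. For large $n$ the bound is below the worst-case order $n\lambda$ once $\lambda$ exceeds $n$ by a polylogarithmic factor. It is polylogarithmic in $1/\sigma$.
- If $\kappa\le(2n)^{O(1)}$ and $\lambda\ge\max\{n^3,2\}$, the choice $q=4\lambda^{1/4}$ gives $O(\lambda/\ln\lambda)$ calls, with no dependence on the dimension.
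- If $\ln(n\ln(e\kappa))=o(\ln\lambda)$, a choice $q=\lambda^{1-o(1)}$ gives $(1+o(1))\lambda/\ln\lambda$ calls.

The main contribution is the second term of (1.1). Section 4 shows that the first term cannot be improved, and that an additive term of order $n\ln\kappa$ is necessary when $\kappa\ge(3n)^3$ and $\varepsilon\le\sigma R$. The gap between $n$ and $n^2$ remains open. All guarantees concern the perturbed problem, so they do not conflict with [16].

The proof reveals $c$ gradually. The Jacobian of the solution map, averaged over the unrevealed part of $c$, is then a martingale. A log-determinant argument shows that it changes appreciably at only about $n$ scales, up to logarithms, however many scales are traversed. Each such scale costs about $n$ calls. Every other scale is crossed by one randomized Newton step.

### 1.3. Related work

Superlinear rates usually rest on strong convexity with a Lipschitz-type condition on the Hessian [19], or on semismoothness and nonsingularity [17]. Convex problems are nondegenerate for almost every linear perturbation [5], but this does not say at what accuracy the nondegeneracy becomes usable.

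Novak, Ritter and Woźniakowski [15] obtained an average-case $\log\log(1/\varepsilon)$ bound for univariate zero finding on random $C^2$ functions. Cortild and Cartis [3] give smoothed bounds under Wishart perturbations. Their bound for cubic Newton steps assumes a Lipschitz Hessian and has an additive term polynomial in $1/\sigma$.

Several of our tools are borrowed. Counting the scales at which a map is far from affine is the idea of quantitative differentiation [4,10]. The trace minus log-determinant potential is used for quasi-Newton methods in [2]. The drift in Step 3 of Proposition 3.1 is due to Eldan, Mikulincer and Zhai [7].

## 2. A cutting-plane Newton method

By rescaling, we assume from now on that $L=R=1$, so that $\sigma=1/\kappa$ and $\varepsilon=e^{-\lambda}$. We write $\|v\|_B^2=v^TBv$ and $\operatorname{sym}J=(J+J^T)/2$. The letter $\xi$ denotes a standard Gaussian vector, and $C$ an absolute constant that may change from line to line.

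### 2.1. The normal map

**Definition 1** (*Normal map* [18])**.** For $z\in\mathbb R^n$, let
$$F(z)=\nabla f(P_Xz)+z-P_Xz.$$

One call evaluates $F$. Let $x(c)$ be the solution of $(\mathrm P_c)$ of least norm, and set
$$g(c)=\nabla f(x(c)),\qquad G(c)=x(c)+c-g(c),\qquad z^*=G(c).$$
The vector $c-g(c)$ is normal to $X$ at $x(c)$. Hence $P_XG(c)=x(c)$ and $F(G(c))=c$.

The vector $F(z)$ is a subgradient at $P_Xz$ of the sum of $f$ and the indicator of $X$. Therefore
$$\operatorname{gap}(P_Xz)\le\|F(z)-c\|\,\|P_Xz-x(c)\|\le\|F(z)-c\|\,\|z-z^*\|.\tag{2.1}$$
We shall also use the standard inequality [14]
$$\langle\nabla f(x)-\nabla f(x'),x-x'\rangle\ge\|\nabla f(x)-\nabla f(x')\|^2.\tag{2.2}$$

### 2.2. The deep cut

The next lemma is the counterpart for the normal map of [1, Lemma 2.2].

**Lemma 2.1** (*Deep cut*)**.** *For all $z,z'$,*
$$\langle F(z)-F(z'),z-z'\rangle\ge\tfrac34\|F(z)-F(z')\|^2 .$$
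*In particular, $F$ is monotone and $\frac43$-Lipschitz.*

**Proof.** Let $u,v,w$ be the increments of $P_Xz$, $\nabla f(P_Xz)$ and $z-P_Xz$. Then $\langle v,u\rangle\ge\|v\|^2$ and $\langle w,u\rangle\ge0$. Hence
$$\langle v+w,u+w\rangle\ge\|v\|^2+\langle v,w\rangle+\|w\|^2\ge\tfrac34\|v+w\|^2.\qquad\square$$

**Lemma 2.2** (*Localization*)**.** *Given $y$ and $\eta>0$, a point $z$ with $\|F(z)-c\|\le\eta$ can be found in $Cn\ln(2+\|y-z^*\|/\eta)$ calls.*

**Proof.** For $i=0,1,\ldots$, run $Cn2^i$ steps of the center of gravity method in the ball of radius $2^{2^i}\eta$ about $y$. At a center $z$, stop if $\|F(z)-c\|\le\eta$. Otherwise retain the half-space $\{v:\langle F(z)-c,v-z\rangle\le0\}$.

By Lemma 2.1, this half-space contains the ball of radius $3\eta/4$ about $z^*$. Each cut retains at most a fraction $1-1/e$ of the volume [9]. The procedure therefore stops no later than the first $i$ with $2^{2^i}\eta\ge\|y-z^*\|+\eta$. Summing the costs gives the claim. □

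### 2.3. The cutting-plane Newton (CPN) method

Given $q\ge4$ and a number of steps $N\ge1$, put
$$\theta=q^{-1/2},\qquad\Gamma=(C_0n\kappa N/\theta)^4,\qquad\ell=\ln\Gamma,\qquad m=\lceil C_0(n+\ell)\rceil,$$
$$r_k=\theta^k,\qquad s_k=r_k/\Gamma^2.$$
Here $C_0$ is a sufficiently large absolute constant. Constants written $C$, $C_1$ do not depend on $C_0$, while those hidden in $O(\cdot)$ may.

The following procedure estimates a Jacobian of $F$ near $y$ at scale $s$. It learns a suitable metric at the same time.

**The procedure Fit$(y,s)$**

- Set $\widehat J=0$.
- For $\mu=\Gamma2^{-i}$, $i=0,1,\ldots,\lceil4\log_2\Gamma\rceil$:
  - Set $B=\operatorname{sym}\widehat J+\mu I$, or $B=I$ if this matrix is not positive definite.
  - Draw $w_1,\ldots,w_m$ independently from $\mathcal N(0,s^2B^{-1})$.
  - Replace $\widehat J$ by a matrix $T$ minimizing $\sum_{l=1}^m\|F(y+w_l)-c-Tw_l\|_{B^{-1}}$.
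- Return $\widehat J$ if $\operatorname{sym}\widehat J\succ0$, and $I$ otherwise.

**The CPN method**

- *Initialization.* Set $z_0=c-\nabla f(P_X0)$.
- *General step* $(k=1,\ldots,N)$. For $k=1$, go directly to B.
  - **A. Newton step.** Draw $z\sim\mathcal N\big(y_k,s_k^2(\operatorname{sym}\widehat J)^{-1}\big)$. If $\|F(z)-c\|\le r_k$, set
  $$z_k=z,\qquad y_{k+1}=z-\widehat J^{-1}(F(z)-c),$$
  and skip B.
  - **B. Repair.** Starting from $z_{k-1}$, use Lemma 2.2 to find $z_k$ with $\|F(z_k)-c\|\le s_{k+1}/\Gamma^4$. Set $y_{k+1}=z_k$ and $\widehat J=\mathrm{Fit}(z_k,s_{k+1})$.
- *Output.* Return $P_Xz_N$.

Whatever the random draws are, the method maintains
$$\|F(z_k)-c\|\le r_k\qquad(k\ge1).\tag{2.3}$$
It remains to show that repairs are rare.

## 3. Complexity analysis of the CPN method

Set $\beta=\theta/(C_0\ell)$. We use without comment that $n\kappa N/\theta$ and $\ell$ are at most $\Gamma^{1/4}$, and that $\Gamma^{-1/2}\le\beta\le1/(C_0\ell)$.

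### 3.1. Decrease of determinants

The maps $x(\cdot)$ and $g(\cdot)$ are bounded and measurable, so their Gaussian averages are smooth. For $a\in\mathbb R^n$ and $\Sigma\succ0$, let $Q$ and $V$ be the Jacobians in $a$ of $\mathbb E\,x(a+\Sigma^{1/2}\xi)$ and $\mathbb E\,g(a+\Sigma^{1/2}\xi)$. Define, as functions of $(a,\Sigma)$,
$$S=I+Q,\quad M=S-V,\quad J=M^{-1},\quad H=\operatorname{sym}J,\quad A=\begin{pmatrix}4S&M^T\\M&4S\end{pmatrix}.$$
Thus $M$ is the Jacobian of the averaged $G$. The block matrix $A$ lets one determinant control both the metric $S$ and the nonsymmetric matrix $M$.

**Lemma 3.1.** *The matrix $S$ is symmetric, $S\succeq I$, and $M$ is invertible. Moreover,*
$$\|S^{-1/2}MS^{-1/2}\|\le2,\qquad\|S^{1/2}JS^{1/2}\|\le2,\qquad\tfrac18S^{-1}\preceq H\preceq2S^{-1},$$
$$2\operatorname{diag}(S,S)\preceq A\preceq6\operatorname{diag}(S,S),\qquad\operatorname{tr}Q(a,s^2I)\le\sqrt n/s.$$

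**Proof.** Almost everywhere, $x(c)$ is the gradient of the convex function $\max_{x\in X}\{\langle c,x\rangle-f(x)\}$. Hence $Q$ is symmetric and positive semidefinite. By monotonicity of the normal cone and (2.2),
$$\langle x(c)-x(c'),c-c'\rangle\ge\|g(c)-g(c')\|^2.$$
Averaging, applying Jensen's inequality and differentiating, we get $\|Vv\|^2\le v^TQv$. Consequently
$$v^TMv\ge\tfrac12\|v\|_S^2,\qquad|w^TMv|\le2\|w\|_S\|v\|_S.$$
These inequalities give the bounds on $M$, $J$, $H$ and $A$. Finally, Gaussian integration by parts gives $\operatorname{tr}Q(a,s^2I)=\mathbb E\langle x(a+s\xi),\xi\rangle/s\le\sqrt n/s$. □

For two such block matrices, put
$$\delta(A',A)=\|A^{-1/2}(A'-A)A^{-1/2}\|_F,$$
$$\mathcal D(A',A)=\operatorname{tr}(A^{-1}A')-2n-\ln\det(A^{-1}A').$$
The function $\mathcal D$ is convex in $A'$. Since $u-\ln(1+u)\ge\frac14\min\{1,u^2\}$ for $u>-1$, we have
$$\mathcal D\ge\tfrac14\min\{1,\delta^2\}.\tag{3.1}$$
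By Lemma 3.1,
$$\|S^{-1/2}(S'-S)S^{-1/2}\|_F\le6\delta,\qquad\|S^{-1/2}(M'-M)S^{-1/2}\|_F\le6\delta.\tag{3.2}$$

For the analysis only, regard $c$ as the endpoint of a Brownian path that is independent of the draws made by the method. Let $c^\rho$ be its position at time $\sigma^2-\rho^2$. Given the path up to $c^\rho$, the law of $c$ is $\mathcal N(c^\rho,\rho^2I)$.

The identity
$$A(a,\Sigma+\Sigma')=\mathbb E\,A(a+\Sigma'^{1/2}\xi,\Sigma)\tag{3.3}$$
shows that $A(c^\rho,\rho^2I)$ is a martingale as $\rho$ decreases. It is bounded as long as $\rho$ stays away from zero. Let
$$\Phi(\rho)=\mathbb E\ln\det A(c^\rho,\rho^2I).$$

For $1\le k\le N+1$, set $\rho_k=\Gamma s_k\le\sigma$. Let $A_k,S_k,M_k,J_k,H_k$ be the matrices at $(c^{\rho_k},\rho_k^2I)$, and put
$$b_k=\Phi(\rho_k)-\Phi(\Gamma^{-9}\rho_k).$$
Starting from $k_0=1$, let $k_{i+1}$ be the first $k>k_i$ with $\delta(A_k,A_{k_i})>\beta$. We call $k_1,k_2,\ldots$ the *change times*.

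**Lemma 3.2.** *We have $\mathbb E\operatorname{tr}S_k\le\Gamma$ and $\sum_kb_k\le Cn\ell^2$. The expected number of change times is at most $Cn\ell/\beta^2$.*

**Proof.** By the martingale property and Lemma 3.1,
$$\mathbb E\operatorname{tr}S_k=\operatorname{tr}S(0,\sigma^2I)\le2n\kappa\le\Gamma.$$
Concavity of $\ln\det$ makes $\Phi$ nondecreasing, and
$$0\le\Phi(\rho)\le\Phi(\sigma)\le2n\ln(12\kappa)\le2n\ell.$$
Since $\theta\le1/2$, each point lies in at most $C\ell$ of the intervals $[\Gamma^{-9}\rho_k,\rho_k]$. This bounds $\sum_kb_k$.

Cap the stopping times $k_i$ at $N+1$. By optional sampling,
$$\mathbb E\,\mathcal D(A_{k_{i+1}},A_{k_i})=\mathbb E\ln\det A_{k_i}-\mathbb E\ln\det A_{k_{i+1}}.$$
These terms sum to at most $2n\ell$. By (3.1), each change time contributes at least $\beta^2/4$. □

We also need to pass from residuals to distances.

**Lemma 3.3** (*Error bound*)**.** *For each $r>0$ there is a random variable $\omega(r)$, depending only on $c$, such that $\mathbb E\,\omega(r)\le24n^{5/2}\kappa r\le\Gamma r$ and*
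$$\|F(z)-c\|\le r\quad\Longrightarrow\quad\|z-z^*\|\le\omega(r).$$

**Proof.** For the $2n$ vectors $p=\pm2\sqrt n\,re_i$, let $d_p=G(c+p)-G(c)$. Suppose that $F(z)=c+v$ with $\|v\|\le r$. Monotonicity of $F$ gives
$$\langle z-z^*,p-v\rangle\le\langle d_p,p-v\rangle\le3\sqrt n\,r\|d_p\|.$$
For some $p$ the left side is at least $r\|z-z^*\|$. We may therefore take $\omega(r)=3\sqrt n\sum_p\|d_p\|$.

By (2.2), $I-\nabla f$ is nonexpansive, so $\|d_p\|\le\|p\|+\|x(c+p)-x(c)\|$. If $x(\cdot)$ is replaced by its Gaussian average of variance $\eta^2$, the last norm is at most
$$\|p\|\int_0^1\operatorname{tr}Q(c+tp,\eta^2I)\,dt.$$
By (3.3) and Lemma 3.1, this has mean at most $\sqrt n\,\kappa\|p\|$. Letting $\eta\to0$ gives $\mathbb E\|d_p\|\le2\sqrt n\,\kappa\|p\|=4n\kappa r$. □

### 3.2. Linearization along Gaussian directions

The quantity $b_k$ controls averages of $G$, whereas the method evaluates $F$. The next proposition passes from one to the other without a factor of $n$. Define the set of displacements at which linearization fails,
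$$E_k=\{w:\|F(z^*+w)-c-J_kw\|_{S_k}>\beta s_k\}.$$
For $\mu\ge0$, let
$$\nu_{k,\mu}=\mathcal N\big(0,s_k^2(H_k+\mu I)^{-1}\big),\qquad p_{k,\mu}=\nu_{k,\mu}(E_k).$$
The number $p_{k,\mu}$ is a function of $c$ and $c^{\rho_k}$.

**Proposition 3.1.** *For every $k$ and $\mu\ge0$,*
$$\mathbb E\,p_{k,\mu}\le C(b_k/\beta^2+1/\Gamma).$$

We use two standard facts. First, suppose that one of two probability measures $\nu,\nu'$ has relative entropy at most $D$ with respect to the other. Relative entropy dominates $\int(\sqrt{d\nu}-\sqrt{d\nu'})^2$, so every event $E$ satisfies
$$\nu'(E)\le2\nu(E)+2D.\tag{3.4}$$

Second, let $W$ be a Brownian motion and $Y_t=W_t+\int_0^t\alpha_u\,du$, with $\alpha$ adapted. Given the past at time $t$, the relative entropy of $Y_{t'}-Y_t$ with respect to $\mathcal N(0,(t'-t)I)$ is at most the conditional mean of $\frac12\int_t^{t'}\|\alpha_u\|^2du$. This is Girsanov's bound; see [7].

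**Proof of Proposition 3.1.** Drop the index $k$, condition on $c^\rho$, and draw $w\sim\nu_{k,\mu}$ independently of $c$.

*Step 1: a martingale in the local metric.* Since $S\succeq I$, we may write
$$c=a+\rho S^{-1/2}W_1,\qquad a\sim\mathcal N\big(c^\rho,\rho^2(I-S^{-1})\big),$$
where $W$ is a standard Brownian motion and $a,W,w$ are independent. Let $\mathcal G_t$ be generated by $a$ and by $W$ up to time $t$. For $t<1$, set
$$\mathsf A_t=A\big(a+\rho S^{-1/2}W_t,\,(1-t)\rho^2S^{-1}\big),$$
and define $\mathsf S_t,\mathsf M_t$ likewise. By (3.3), $\mathsf A_t$ is a continuous martingale with mean $A$. Put
$$t_1=1-\Gamma^{-16},\qquad b=\mathbb E\,\mathcal D(\mathsf A_{t_1},A)=\ln\det A-\mathbb E\ln\det\mathsf A_{t_1}.$$

The event $\operatorname{tr}S>\Gamma^2$ has probability at most $1/\Gamma$, and we discard it. On its complement, $(1-t_1)\rho^2S^{-1}\succeq(\Gamma^{-9}\rho)^2I$. By (3.3) and concavity of $\ln\det$, the integral of $b$ over this complement is at most $b_k$. It therefore suffices to prove the conditional bound
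$$\mathbb P(w\in E_k)\le Cp,\qquad p:=b/\beta^2+1/\Gamma+\operatorname{tr}S/\Gamma^2.$$

*Step 2: normalization and stopping.* Let $\bar z=\mathbb E[z^*\mid\mathcal G_0]$, and define
$$Z=\rho^{-1}S^{1/2}J(z^*-\bar z),\qquad\widetilde w=\rho^{-1}S^{1/2}Jw,$$
$$e(y)=\rho^{-1}S^{1/2}\big(F(\bar z+\rho MS^{-1/2}y)-a\big)-y.$$
The map $e$ is $\mathcal G_0$-measurable and $4\Gamma^2$-Lipschitz, and $e(Z)=W_1-Z$. Put $h=3/\Gamma$. By Lemma 3.1, the covariance $\Theta$ of $\widetilde w$ satisfies $\Theta\preceq32\Gamma^{-2}I\preceq4h^2I$. The event $w\in E_k$ is exactly
$$\|e(Z+\widetilde w)-e(Z)\|>\beta h/3.\tag{3.5}$$

Itô's formula for $\mathbb E[z^*\mid\mathcal G_t]$, followed by martingale convergence, gives
$$Z=\int_0^1S^{1/2}J\,\mathsf M_tS^{-1/2}\,dW_t.$$
Let $\tau$ be the first time that $\delta(\mathsf A_t,A)\ge1$, capped at $t_1$. Set
$$\Delta_t=\mathbf 1_{\{t<\tau\}}S^{1/2}J(\mathsf M_t-M)S^{-1/2},\qquad U_t=\int_0^t\Delta_u\,dW_u,\qquad Y=W_1+U_1.$$
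The process $\mathcal D(\mathsf A_t,A)$ is a nonnegative submartingale. Doob's inequality, (3.1) and (3.2) give
$$\mathbb P(\tau<t_1)\le4b,\qquad\mathbb E\|\Delta_t\|_F^2\le Cb.\tag{3.6}$$

If $\tau=t_1$, then
$$Z-Y=\int_{t_1}^1(S^{1/2}J\,\mathsf M_tS^{-1/2}-I)\,dW_t.$$
The nonnegative martingale $\operatorname{tr}\mathsf S_t$ exceeds $\Gamma^2$ with probability at most $\operatorname{tr}S/\Gamma^2$. Until it does, the integrand has norm at most $5\Gamma^2$. The integral stopped at that time thus has second moment at most $25n\Gamma^{-12}$.

It follows that $\|Z-Y\|\le\Gamma^{-5}$ outside an event of probability $Cp$. When this holds,
$$\|e(Y)+U_1\|\le5\Gamma^{-3},\qquad\|e(Y+v)-e(Z+v)\|\le4\Gamma^{-3}\quad\text{for all }v.\tag{3.7}$$
Note that $5\Gamma^{-3}\le\beta h/20$.

*Step 3: $Y$ is nearly Gaussian.* Define
$$\alpha_t=\int_0^t\frac{\Delta_u}{1-u}\,dW_u,\qquad Y_t=W_t+\int_0^t\alpha_u\,du.$$
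The stochastic Fubini theorem gives $Y_1=Y$. By Itô's isometry and (3.6),
$$\mathbb E\int_0^1\|\alpha_t\|^2dt=\int_0^{t_1}\frac{\mathbb E\|\Delta_u\|_F^2}{1-u}\,du\le Cb\ell\le Cp.$$

Girsanov's bound and (3.4) now give the following *replacement rule*. Consider an event determined by $\mathcal G_t$, the increment $Y_{t'}-Y_t$, and variables independent of $(a,W)$. The increment may be exchanged, in either direction, with an independent $\mathcal N(0,(t'-t)I)$ vector. Doing so at most doubles the probability of the event and adds $Cp$.

*Step 4: comparing two nearby points.* Let $t_0=1-h^2$. By (3.6), $\mathbb E\|U_1-U_{t_0}\|^2\le Cbh^2$. Together with (3.7), this yields
$$\mathbb P\big(\|e(Y_1)+U_{t_0}\|>\beta h/10\big)\le Cp.$$

Draw $v\sim\mathcal N(0,h^2I-\Theta/4)$ independently of everything else. Each of $v+\widetilde w/2$ and $v-\widetilde w/2$ has law $\mathcal N(0,h^2I)$ and is independent of $\mathcal G_{t_0}$. Substitute each in turn for $Y_1-Y_{t_0}$. By the replacement rule and the triangle inequality, the event
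$$\|e(y+\widetilde w)-e(y)\|>\beta h/5\tag{3.8}$$
has probability at most $Cp$ when $y=Y_{t_0}+v-\widetilde w/2$.

We now change $y$ three times. Each change preserves a bound of the form $Cp$ for (3.8).

1. Replace $Y_{t_0}$ by an independent $\mathcal N(0,t_0I)$ vector. Given $(a,\widetilde w)$, the law of $y$ becomes $\mathcal N(-\widetilde w/2,I-\Theta/4)$.
2. This law has mean relative entropy at most $Cnh^2\le C/\Gamma$ with respect to $\mathcal N(0,I)$. By (3.4), replace $y$ by a standard Gaussian vector independent of $(a,\widetilde w)$.
3. By the replacement rule, replace that vector by $Y_1$.

Finally, (3.7) lets us pass from $Y_1$ to $Z$, because $\beta h/5+8\Gamma^{-3}\le\beta h/3$. Hence (3.5) has probability at most $Cp$. □

### 3.3. Two Gaussian lemmas

The method knows neither $z^*$ nor $H_k$, so it cannot sample from $\nu_{k,\mu}$ about $z^*$. The first lemma shows that a nearby Gaussian law is enough.

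**Lemma 3.4.** *Let $\nu=\mathcal N(0,\Sigma)$ and $\nu'=\mathcal N(a,\Sigma')$, where*
$$\|\Sigma^{-1/2}a\|\le\ell^{-1/2},\qquad\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I\|_F\le\frac1{2\ell}.$$
*Then $\nu'(E)\le C(\nu(E)+1/\Gamma)$ for every Borel set $E$.*

**Proof.** We may assume that $\Sigma=I$ and $\Sigma'=\operatorname{diag}(1+\eta_i)$. Direct integration shows that $\ln\int(d\nu'/d\nu)^\ell\,d\nu$ equals
$$\sum_i\left[\frac{\ell(\ell-1)a_i^2}{2(1-(\ell-1)\eta_i)}-\frac12\ln\big(1-(\ell-1)\eta_i\big)-\frac{\ell-1}2\ln(1+\eta_i)\right].$$
The linear terms of the two logarithms cancel, so the sum is at most $\ell+C$. Hölder's inequality gives
$$\nu'(E)\le C\nu(E)^{1-1/\ell}\le C(\nu(E)+e^{-\ell}).\qquad\square$$

The second lemma is a matrix version of the robustness of least absolute deviations under a Gaussian design; compare [6].

**Lemma 3.5.** *With probability at least $1-1/\Gamma$, independent standard Gaussian vectors $\xi_1,\ldots,\xi_m$ have the following property. Whenever $\|v_l-T_0\xi_l\|\le\gamma$ for all but at most $m/256$ indices, every minimizer $\widehat T$ of $\sum_l\|v_l-T\xi_l\|$ satisfies $\|\widehat T-T_0\|_F\le8\gamma$.*

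**Proof.** Since $m\ge C_0(n+\ell)$, the standard concentration and net argument [8] shows that, with the stated probability,
$$\frac1m\sum_l|\langle u,\xi_l\rangle|\ge\frac12\|u\|,\qquad\frac1m\sum_l\langle u,\xi_l\rangle^2\le4\|u\|^2\qquad\text{for all }u.$$

Apply the first inequality to $u=T^T\xi$ and average over an independent $\xi$. We have $\mathbb E|\langle\xi,v\rangle|=\sqrt{2/\pi}\,\|v\|$ and $\mathbb E\|T^T\xi\|\ge\sqrt{2/\pi}\,\|T\|_F$. Hence
$$\frac1m\sum_l\|T\xi_l\|\ge\frac12\|T\|_F\qquad\text{for every matrix }T.$$
By the second inequality and Cauchy–Schwarz, the exceptional indices contribute at most $\frac18\|T\|_F$ to the left side. For $T=\widehat T-T_0$, optimality and the triangle inequality give
$$0\ge\frac1m\sum_l\big(\|v_l-\widehat T\xi_l\|-\|v_l-T_0\xi_l\|\big)\ge\frac14\|T\|_F-2\gamma.\qquad\square$$

### 3.4. Complexity bound

**Theorem 3.1.** *Let Assumptions 1 and 2 hold, let $\lambda\ge1$ and $q\ge4$, and run the CPN method with*
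$$N=\left\lceil\frac{\lambda+\ln(24n^{5/2}\kappa)}{\ln q}\right\rceil.$$
*Its output is feasible and satisfies $\mathbb E\operatorname{gap}\le\varepsilon$. The expected number of calls is at most*
$$\frac{\lambda}{\ln q}+O\big(n^2q\ln^7(n\kappa q\lambda)\big).$$
*Both expectations are over $c$ and the draws made by the method.*

**Proof.** By (2.1), (2.3) and Lemma 3.3,
$$\mathbb E\operatorname{gap}\le r_N\,\mathbb E\,\omega(r_N)\le24n^{5/2}\kappa q^{-N}\le\varepsilon.$$

To bound the cost, condition on the whole path $(c^\rho)$. This fixes $z^*$, all the matrices $A_k$, and the sets $E_k$. In Steps 1 and 2, probabilities are also conditional on the earlier draws of the method.

*Step 1: a call to Fit.* Call an index $j$ *regular* if
$$\operatorname{tr}S_j\le\Gamma^2\qquad\text{and}\qquad\omega(s_j/\Gamma^4)\le s_j/\Gamma^2.$$
Consider $\mathrm{Fit}(y_j,s_j)$ for a regular $j$, and drop the index. Then $\|y-z^*\|\le s/\Gamma^2$.

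Put $\bar B_\mu=H+\mu I$. Say that round $\mu$ *starts correctly* if
$$\|\bar B_\mu^{-1/2}(\widehat J-J)\bar B_\mu^{-1/2}\|_F\le256\beta.\tag{3.9}$$
The first round starts correctly, since $\|J\|_F/\Gamma\le2\sqrt n/\Gamma\le\beta$.

Assume (3.9). Then $\frac12\bar B_\mu\preceq B\preceq2\bar B_\mu$. The law of $y-z^*+w_l$ satisfies the hypotheses of Lemma 3.4 relative to $\nu_{j,\mu}$, because its normalized mean is at most $\sqrt{2+\Gamma}/\Gamma^2$ and its normalized covariance error is at most $512\beta$.

Each displacement therefore lies in $E_j$ with probability at most $C(p_{j,\mu}+1/\Gamma)$. Say that an *accident* occurs if more than $m/256$ of them do, or if the property in Lemma 3.5 fails for $\xi_l=B^{1/2}w_l/s$. By Markov's inequality, an accident has probability at most $C(p_{j,\mu}+1/\Gamma)$.

For a displacement outside $E_j$,
$$\|F(y+w_l)-c-Jw_l\|_S\le\beta s+\|J(y-z^*)\|_S\le2\beta s.$$
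Since $B^{-1}\preceq16S$, we can apply Lemma 3.5 with $T_0=B^{-1/2}JB^{-1/2}$ and $\gamma=8\beta$. Without an accident, the new estimate satisfies
$$\|B^{-1/2}(\widehat J-J)B^{-1/2}\|_F\le64\beta.$$
As $B\preceq4\bar B_{\mu/2}$, the next round starts correctly. In the last round, $\mu I\preceq S^{-1}$ and $B\preceq6S^{-1}$. Thus, without accidents, Fit returns a matrix with
$$\|S_j^{1/2}(\widehat J-J_j)S_j^{1/2}\|_F\le384\beta.$$

Suppose now that $(j,k]$ contains no change time. Then $A_j,\ldots,A_k$ are all within $\delta$-distance $\beta$ of one matrix $A_{k_i}$. By (3.2), the matrices $S_j,\ldots,S_k$ agree within a factor of two. Using (3.2) again, with $J_j-J_k=J_j(M_k-M_j)J_k$, we obtain
$$\|S_k^{1/2}(\widehat J-J_k)S_k^{1/2}\|_F\le C_1\beta\tag{3.10}$$
for an absolute constant $C_1$.

*Step 2: a Newton step.* Say that step $k$ *starts correctly* if (3.10) holds and
$$\|y_k-z^*\|_{S_k^{-1}}\le\frac{s_k}{2\sqrt\ell}.\tag{3.11}$$
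Assume this, drop the index, and write
$$B=\operatorname{sym}\widehat J,\qquad w=z-z^*=y-z^*+sB^{-1/2}\xi.$$
Then $B\succeq S^{-1}/16$, and Lemma 3.4 applies to the law of $w$ relative to $\nu_{k,0}$.

Let $T=S^{1/2}(\widehat J-J)B^{-1/2}$, so that $\|T\|_F\le4C_1\beta$. Say that an *accident* occurs if
$$w\in E_k,\qquad\text{or}\qquad\|\xi\|>\Gamma,\qquad\text{or}\qquad\|T\xi\|>(1+\sqrt{2\ell})\|T\|_F.$$
By Lemma 3.4 and Gaussian concentration, this has probability at most $C(p_{k,0}+1/\Gamma)$.

Without an accident,
$$\|F(z)-c\|\le\|F(z)-c\|_S\le\beta s+2\|w\|_{S^{-1}}\le C\Gamma s\le r_k,$$
so no repair takes place. Moreover,
$$y_{k+1}-z^*=\widehat J^{-1}\big[(\widehat J-J)w-(F(z)-c-Jw)\big].$$
Lemma 3.1 and (3.10) give $\|S^{-1/2}\widehat J^{-1}S^{-1/2}\|\le4$. Hence
$$\|y_{k+1}-z^*\|_{S_k^{-1}}\le C\beta\sqrt\ell\,s_k=\frac C{C_0}\,\frac{s_{k+1}}{\sqrt\ell}.$$
For $C_0$ large, this implies (3.11) at $k+1$, unless $k+1$ is a change time.

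*Step 3: counting repairs.* Let consecutive repairs occur at steps $j-1$ and $k\ge j$. Suppose that $j$ is regular, that $(j,k]$ contains no change time, and that no accident occurs between the start of $\mathrm{Fit}(y_j,s_j)$ and the test at step $k$.

By Steps 1 and 2, each of the steps $j,\ldots,k$ then starts correctly and passes its test. This contradicts the repair at step $k$. Every repair after the first can therefore be charged to its own irregular index, change time or accident.

Now average over the path. By Lemmas 3.2 and 3.3, an index is irregular with probability at most $2/\Gamma$. Each pair $(k,\mu)$ is used at most once, and there are at most $C\ell$ values of $\mu$. By Lemma 3.2 and Proposition 3.1, the expected number of repairs is at most
$$1+\frac{2N}\Gamma+\frac{Cn\ell}{\beta^2}+C\ell\sum_{k=1}^{N+1}\Big(\frac{b_k}{\beta^2}+\frac1\Gamma\Big)\le\frac{Cn\ell^3}{\beta^2}=O(nq\ell^5).\tag{3.12}$$

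*Step 4: the cost of a repair.* Fit uses $O((n+\ell)\ell)$ calls. The first localization uses $O(n\ell)$ calls, because $\|z_0-z^*\|\le3$.

For $k>1$, we have $\|z_{k-1}-z^*\|\le\omega(r_{k-1})$, and the target residual is at least $\Gamma^{-7}r_{k-1}$. By Lemma 2.2, localization then costs at most
$$Cn\ell+Cn\,\frac{\omega(r_{k-1})}{\Gamma^2r_{k-1}}.$$
Summed over all $k$, the second terms have mean at most $CnN/\Gamma\le C$.

By (3.12), the expected total number of calls is $N+O(n^2q\ell^7)$. Finally, $N\le\lambda/\ln q+O(\ell)$ and $\ell=O(\ln(n\kappa q\lambda))$. □

**Remark 3.1.** By (2.1) and (2.3), the gap is always at most $2r_N$. Taking $N=\lceil2(\lambda+1)/\ln q\rceil$ therefore guarantees $\operatorname{gap}\le\varepsilon$ on every run. This doubles the first term of (1.1).

**Remark 3.2.** Vaidya's method [21] can replace centers of gravity in Lemma 2.2 without changing (1.1). With the ellipsoid method, the same proof gives (1.1) with $n^3$ in place of $n^2$.

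## 4. Lower bounds

We first show that the dependence on the accuracy is optimal. The instance is a multiplicative cascade in the spirit of [11].

**Theorem 4.1.** *Let $\kappa\ge3$ and $\ln\kappa\le\sqrt\lambda$. Suppose that a randomized method, which may also evaluate $f$, attains $\mathbb E\operatorname{gap}\le\varepsilon$ on every instance satisfying Assumptions 1 and 2. Then on some instance its expected number of calls is at least*
$$\big(1-4\kappa^{-2}-o(1)\big)\frac\lambda{\ln\lambda}.$$
*Here $o(1)\to0$ as $\lambda\to\infty$, uniformly in $n$ and $\kappa$.*

**Proof.** By taking $X=[-1,1]\times\{0\}^{n-1}$, we may assume that $n=1$. Let $D$ be the largest integer with $4^{-D}\ge\lambda\sqrt\varepsilon$, so that $D\sim\lambda/(2\ln4)$. Put $a=D^{-1/2}$ and $d=\lceil\sqrt{\ln D}\rceil$.

*The instance.* Divide $I_0=[-\frac12,\frac12]$ repeatedly into four equal cells. For a cell $I$, let $\chi_I$ take the values $1,-1,-1,1$ on its quarters and vanish elsewhere. Draw independent weights $\zeta_I$ uniformly from $[-1,1]$, and set
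$$\pi_j=\prod_{I\text{ of level}<j}(1+a\zeta_I\chi_I).$$

Let $\psi$ be the $C^1$ function with $\psi''=1+\pi_D$ that equals $t^2$ to the left of $I_0$. Let $f$ be its convex conjugate. Since $\psi''\ge1$, the derivative $f'$ is $1$-Lipschitz.

On each level-$j$ cell $I$, the difference $\pi_{j+1}-\pi_j$ is a multiple of $\chi_I$, whose integral and first moment vanish. Hence $\psi$ and $\psi'$ outside $I$ do not depend on the weights of $I$ or its subcells. In particular, $\psi'(I_0)=X$.

We have $c\in I_0$ with probability at least $1-4\kappa^{-2}$, and we work on this event. The solution is $x^*=\psi'(c)$. Let $I_j$ be the level-$j$ cell containing $c$, and put $P_j=\psi'(I_j)$.

Let $\mathcal F_j$ be generated by $c$, the method's random seed, and all weights except $\zeta_{I_j},\zeta_{I_{j+1}},\ldots$. It determines $P_j$ and the restriction of $f$ to the complement of $P_j$.

*One query.* Call level $j$ *poor* if $c$ is within $4^{-j-d}$ of an endpoint or the midpoint of $I_j$. When $4^{-j}\le\sigma$, this has probability at most $C4^{-d}$. The expected number of poor levels below $D$ is therefore $o(D)$.

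Suppose that $j$ is not poor and that $\pi_j(c)\ge4^{-d}$. With all other weights fixed, $x^*$ is affine in $\zeta_{I_j}$, with slope
$$a\,\pi_j(c)\int_{\min I_j}^c\chi_{I_j}\,\frac{\pi_D}{\pi_{j+1}}.$$
The density $\pi_D/\pi_{j+1}$ gives the four quarters of $I_j$ equal mass. The absolute value of the integral is therefore the mass between $c$ and the nearest endpoint or midpoint. That interval contains a cell of level $j+d$, whose mass is at least $4^{-j-d}(1-a)^d$. Thus the slope has absolute value at least $a\pi_j(c)4^{-j}8^{-d}$.

For $j+i\le D$, the interval $P_{j+i}$ contains $x^*$ and has length
$$4^{-j-i}\big(1+\pi_{j+i}(c)\big)\le2\cdot4^{d-j-i}(1+a)^i\pi_j(c).$$
Every $\mathcal F_j$-measurable query $x$ consequently satisfies
$$\mathbb P(x\in P_{j+i}\mid\mathcal F_j)\le\frac{2\cdot32^d}{a}\Big(\frac{1+a}4\Big)^i.\tag{4.1}$$

*Counting.* Treat the output as one more query, and maintain a level $j$, initially zero. Before each query, advance $j$ past any poor levels, and stop counting if $j=D$ or $\pi_j(c)<4^{-d}$. After a query $x$, advance $j$ until $x\notin P_j$ or $j=D$.

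These levels are stopping times, and all earlier answers are determined by the current $\mathcal F_j$. Sum over $i$ the smaller of $1$ and the bound (4.1). This shows that each query advances $j$ by at most
$$(1+o(1))\log_4(1/a)=(1+o(1))\frac{\ln\lambda}{2\ln4}$$
in conditional expectation.

It remains to see that $j$ reaches $D$, apart from an event of probability $o(1)$. The process $1/\pi_j(c)$ is a submartingale with final mean at most $(1-a^2)^{-D}\le4$. So the probability that some $\pi_j(c)$ falls below $4^{-d}$ is at most $4^{1-d}$.

Next, the output $x$ has $\operatorname{gap}(x)\le\lambda\varepsilon$ with probability at least $1-1/\lambda$. Smoothness gives $\operatorname{gap}(x)\ge\frac12|f'(x)-c|^2$, so in that case
$$|f'(x)-c|\le\sqrt{2/\lambda}\;4^{-D}.$$
The probability that $c$ is this close to an endpoint of $I_D$ is $O(\lambda^{-1/2})$. Otherwise $x\in P_D$.

Let $\bar N$ be the expected number of calls, averaged over the weights. We have shown that
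$$\big(1-4\kappa^{-2}-o(1)\big)D\le o(D)+(\bar N+1)(1+o(1))\frac{\ln\lambda}{2\ln4}.$$
The claimed bound follows for $\bar N$, and hence for some choice of the weights. □

**Remark 4.1** (*The additive term*)**.** By [16, Theorem 2.4], minimizing a convex function with $1$-Lipschitz gradient and a minimizer in the unit ball, to accuracy $\delta$ with probability $2/3$, requires $\Omega\big(n\ln(1+1/(n\sqrt\delta))\big)-1$ expected calls in the worst case.

Take $X$ to be that ball. A method for $(\mathrm P_c)$ with $\varepsilon\le\sigma$ solves (P) to expected accuracy $3\sqrt n\,\sigma$, and hence to accuracy $9\sqrt n\,\sigma$ with probability $2/3$. For $\kappa\ge(3n)^3$, it therefore needs $\Omega(n\ln\kappa)-1$ expected calls on some instance.

The dimension must thus appear in (1.1), with an exponent between $1$ and $2$. Determining that exponent is open.
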